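\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bU}{\mathbf U}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Uniformly small Dirichlet boundary controls drive order one flows of non-Newtonian power-law fluids in three-dimensional polyhedra}
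\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Dirichlet boundary control of stationary creeping flows with power-law index $p$ in a three-dimensional Lipschitz polyhedron. For a Newtonian fluid, the velocity is bounded by a multiple of the largest wall velocity. We prove that no such estimate holds for any other index $1<p<\infty$. In fact, every flow driven by a continuous tangential wall velocity that has finite energy and vanishes on the edges is a limit of flows whose wall velocities tend to zero \emph{uniformly}. For the tracking problem with an $L^2(\Gamma)$ penalty, it follows that only the normal part of the control is effectively paid for, and that optimal controls can fail to exist, however tight a pointwise bound is imposed. The problem regularized in the energy space always has a solution. The results include the Smagorinsky law and the Carreau law with $p\le5$, $p\neq2$. For $p>2$, a version of the approximation theorem holds with the convective term.
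\end{abstract}

\section{Introduction}

In Dirichlet boundary control of a viscous flow, one prescribes the velocity on the wall and pays for it through a regularization term. One can use a Sobolev norm on the boundary, so that the states have finite energy \cite{GHS}. One can also use the simpler $L^2$ norm and work with very weak solutions \cite{JW,GHMSZ}.

Gong, Mateos, Singler and Zhang \cite{GMSZ} compared the two choices for Stokes flow in polygons. Both problems are well posed. The drawback of the $L^2$ penalty is a loss of regularity, since the optimal control can jump even at a convex corner. Their comparison raises the question of whether a penalty without derivatives can do more harm than this, and whether a bound on the size of the control would then be a remedy.

For Newtonian fluids, such penalties work because small wall velocities produce small flows. In Lipschitz domains this holds in $L^2$ by the theorem of Fabes, Kenig and Verchota \cite{FKV}. In three dimensions one also has the maximum modulus estimate
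\begin{equation}\label{MM}
\|y\|_{L^\infty(\Omega)}\le C\|y\|_{L^\infty(\partial\Omega)};
\end{equation}
see Shen \cite{Shen}, and Maz'ya and Rossmann \cite{MR} for a nonlinear version for Navier--Stokes flow in polyhedra. For fluids with shear dependent viscosity there is a theory of distributed control \cite{Slawig,WR,GTS}, but we know of no earlier result that decides whether \eqref{MM} holds.

The closest earlier work concerns the scalar $p$-Laplacian. Wolff \cite{Wolff} for $p>2$, and Lewis \cite{Lewis} for $p<2$, found periodic $p$-harmonic functions in a half-plane whose limit at infinity differs from their boundary mean. By superposing such functions at widely separated scales they disproved the Fatou theorem; see also \cite{LMW}. In that setting a solution of order one can be small on most of the boundary. It cannot be small on all of it, because of the maximum principle. The same is true of the $p$-Laplace system, whose solutions stay in the convex hull of their boundary values \cite{DKS}.

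In this paper we show that three-dimensional power-law fluids have no such restriction. We use Wolff's separable solution and his idea of superposing scales. The new ingredient is a periodic flow whose limit at infinity lies \emph{outside the convex hull} of its wall values. It arises from a quadratic streaming effect, of the kind familiar from Taylor's swimming sheet \cite{Taylor}, although here the wall does not deform and the effect is caused by the viscosity law. For boundary layers of power-law fluids generated by wall roughness, see \cite{GVW}.

We now formulate the problem. Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron with connected boundary $\Gamma$ and outer normal $n$. We write $u_\tau=u-(u\cdot n)n$ and $Dy=\frac12(\nabla y+\nabla y^T)$, and we use the same notation for spaces of scalar, vector and matrix fields. The state equation is
\begin{equation}\label{state}
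-\dv S(Dy)+\nabla\pi=0,\quad \dv y=0\quad\text{in }\Omega,\qquad y=u\quad\text{on }\Gamma .
\end{equation}
Throughout the paper, unless stated otherwise,
\[
1<p<\infty,\qquad p\neq2,\qquad S_p(A)=|A|^{p-2}A,
\]
and $S$ is a continuous, strictly monotone map of the symmetric matrices into themselves with
\begin{equation}\label{law}
|S(A)-S_p(A)|\le C(1+|A|)^{(p-1)/2}.
\end{equation}
Examples are the power law $S_p$, the Carreau law $(1+|A|^2)^{(p-2)/2}A$ with $p\le5$, and the Smagorinsky law $\nu_0A+|A|A$ with $\nu_0\ge0$. The controls of finite energy form the space
\[
\bU=\Big\{u\in W^{1-1/p,p}(\Gamma):\ \int_\Gamma u\cdot n=0\Big\}.
\]
For $u\in\bU$, let $y_u\in W^{1,p}(\Omega)$ be the weak solution of \eqref{state}. States are measured in
\[
\bH=L^2(\Omega)\ \text{ if }p>4/3,\qquad \bH=L^{3/2}(\Omega)\ \text{ if }p\le4/3 .
\]
Let $\cG$ be the space of solenoidal fields in $C^\infty(\overline\Omega)$. We denote such a field and its trace by the same letter. Our main result is the following.

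\begin{theorem}\label{main}
Let $g\in\bU\cap C(\Gamma)$. Let $b\in C(\Gamma)$ be a vector field that is tangential on every face and zero on every edge. Then there are controls $u_k\in\cG$ such that
\[
u_k\to g+b\quad\text{uniformly on }\Gamma,\qquad y_{u_k}\to y_g\quad\text{in }\bH .
\]
In particular, if $g$ is tangential and zero on the edges, then $y_g$ is a limit of flows whose wall velocities tend to zero uniformly.
\end{theorem}

Taking a smooth tangential $g\neq0$ supported in one face, and using \eqref{MM} for $p=2$, we obtain a complete answer for the power law.

\begin{corollary}
Let $S=S_p$ with $1<p<\infty$. Estimate \eqref{MM} holds for all $y=y_u$, $u\in\cG$, if and only if $p=2$. For $p\neq2$, even the estimate $\|y_u\|_{L^1(\Omega)}\le C\|u\|_{L^\infty(\Gamma)}$ fails.
\end{corollary}

Thus for $p\neq2$ one cannot define very weak solutions by extending $u\mapsto y_u$ continuously to continuous or square integrable data.

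Section \ref{S2} collects facts about the state equation. In Section \ref{S3} we construct the periodic flows, and in Section \ref{S4} we prove Theorem \ref{main}. Section \ref{S5} compares the control problems in $L^2(\Gamma)$ and in the energy space.

\begin{remark}
The condition $b\cdot n=0$ is necessary, as one sees by passing to the limit in $\int_\Gamma(u_k\cdot n)\varphi=\int_\Omega y_{u_k}\cdot\nabla\varphi$. Our construction uses all three velocity components and flat faces. We make no claim about planar flows or curved walls.
\end{remark}

\section{The state equation}\label{S2}

Let $\bV_0$ be the space of solenoidal fields in $W^{1,p}_0(\Omega)$. A weak solution of \eqref{state} is a solenoidal $y\in W^{1,p}(\Omega)$ with trace $u$ and $\int_\Omega S(Dy):Dv=0$ for all $v\in\bV_0$. We freely use Korn's inequalities, the Bogovski\u\i\ operator, the associated pressure estimate, and the density of compactly supported fields in $\bV_0$; see \cite{Galdi} for the last three. By the theory of monotone operators \cite{Lions}, $y_u$ exists, is unique, and satisfies
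\begin{equation}\label{apriori}
\|y_u\|_{W^{1,p}(\Omega)}\le C\big(1+\|u\|_{W^{1-1/p,p}(\Gamma)}\big).
\end{equation}
We set
\[
r=p\ \text{ if }p>2,\qquad r=\frac2{3-p}\ \text{ if }p<2 .
\]
Then $1<r\le p$, the embedding $W^{1,r}(\Omega)\subset\bH$ is compact, and the conjugate exponent satisfies $(p-1)r'=\max\{p,2\}$.

\begin{lemma}\label{closed}
Suppose that $y_{u_k}\to y$ in $L^1(\Omega)$, that $y\in W^{1,p}(\Omega)$, and that $Dy_{u_k}$ is bounded in $L^p$ on every compact subset of $\Omega$. Then $y=y_u$, where $u$ is the trace of $y$. Consequently $u\mapsto y_u$ is continuous from $\bU$ to $\bH$.
\end{lemma}

\begin{proof}
Write $y_k=y_{u_k}$ and let $O\Subset\Omega$ be a smooth domain. By Korn's inequality, $y_k$ is bounded in $W^{1,p}(O)$, so it converges in $L^p(O)$. The pressures $\pi_k$ with mean zero on $O$ are bounded in $L^{p'}(O)$. For $0\le\varphi\in C_c^\infty(O)$, the test function $\varphi(y_k-y)$ gives
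\[
\int\varphi\,S(Dy_k):D(y_k-y)=-\int\big(S(Dy_k)-\pi_kI\big):\big((y_k-y)\otimes\nabla\varphi\big)\to0 .
\]
Minty's argument yields $S(Dy_k)\rightharpoonup S(Dy)$ in $L^{p'}(O)$. Hence $y$ satisfies the equation for compactly supported test fields, and by density for all $v\in\bV_0$. The continuity follows from this and \eqref{apriori}.
\end{proof}

\begin{lemma}\label{dense}
For $g\in\bU\cap L^2(\Gamma)$ there are $G_k\in\cG$ with $G_k\to g$ in $\bU$ and in $L^2(\Gamma)$, and with $\limsup\|G_k\|_{L^\infty(\Gamma)}\le\|g\|_{L^\infty(\Gamma)}$. If $g$ is continuous, the convergence can be taken to be uniform on $\Gamma$.
\end{lemma}

\begin{proof}
Mollify $g$ in Lipschitz charts and combine the results by a partition of unity. Restore the flux condition by subtracting a small multiple of the field $x$. This gives Lipschitz approximations with all the stated properties, so we may assume that $g$ is Lipschitz.

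Extend $g$ to a Lipschitz field on a large ball $B$. Correct its divergence by the Bogovski\u\i\ operators of $\Omega$ and of $B\setminus\overline\Omega$, leaving in the latter set a source supported away from $\overline\Omega$. The result has trace $g$, is solenoidal near $\overline\Omega$, and lies in $W^{1,q}(B)$ for some $q>\max\{3,p\}$. Now mollify.
\end{proof}

The next lemma says that a thin layer which nearly solves the equation does not affect the interior flow. The energy of the layer is allowed to be unbounded.

\begin{lemma}\label{stable}
Let $G\in\cG$. Let $W_\varepsilon\in C^1(\overline\Omega)$ be solenoidal and supported in $\{\dist(x,\Gamma)\le d_\varepsilon\}$, where $d_\varepsilon\to0$. Suppose that $\|W_\varepsilon\|_{L^\infty}+\|\nabla W_\varepsilon\|_{L^1}\le C$ and
\begin{equation}\label{residual}
\Big|\int_\Omega S_p\big(D(G+W_\varepsilon)\big):Dv\Big|\le C\|\nabla v\|_{L^r}\qquad\forall v\in\bV_0,
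\end{equation}
with $C$ independent of $\varepsilon$. Then $y_{G+W_\varepsilon}\to y_G$ in $\bH$.
\end{lemma}

\begin{proof}
Put $w=G+W_\varepsilon$, $y=y_w$, $e=y-w\in\bV_0$, and
\[
\omega=1+|Dw|+|De|,\qquad Q=\int_\Omega\omega^{p-2}|De|^2 .
\]
Recall that $(S_p(A)-S_p(B)):(A-B)\ge c(|B|+|A-B|)^{p-2}|A-B|^2$. Using this, the equation for $y$, \eqref{law}, \eqref{residual} and Korn's inequality, we get
\begin{align*}
cQ-C&\le\int\big(S_p(Dy)-S_p(Dw)\big):De\\
&=\int(S_p-S)(Dy):De-\int S_p(Dw):De\le CQ^{1/2}\|\omega\|_{L^1}^{1/2}+C\|De\|_{L^r}.
\end{align*}
Since $\|\omega\|_{L^1}\le C(1+\|De\|_{L^r})$, it follows that
\begin{equation}\label{Qbound}
Q\le C(1+\|De\|_{L^r}).
\end{equation}
If $p>2$, then $\|De\|_{L^r}^p\le Q$. If $p<2$, H\"older's inequality gives
\[
\|De\|_{L^r}^2\le Q\,\|\omega\|_{L^1}^{2-p}\le C(1+\|De\|_{L^r})^{3-p}.
\]
In both cases $Q$ and $\|e\|_{W^{1,r}}$ are bounded. Along a subsequence, $e$ converges to some $e_0$, weakly in $W^{1,r}_0(\Omega)$ and strongly in $\bH$.

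Outside the support of $W_\varepsilon$ we have $Dw=DG$, so the integral of $|De|^p$ over that set is at most $C(1+Q)$. Therefore $De_0\in L^p(\Omega)$. Korn's inequality on $\R^3$, applied to the extension by zero, gives $e_0\in W^{1,p}_0(\Omega)$. As $W_\varepsilon\to0$ in $\bH$, we have $y\to G+e_0$, and Lemma \ref{closed} identifies this limit as $y_G$.
\end{proof}

\section{Periodic wall layers}\label{S3}

In this section all fields depend only on two variables $X$ and $Z$, the coordinates along $e_1$ and $e_3$. Thus $\nabla=(\partial_X,0,\partial_Z)$, and the wall is $\{Z=0\}$. The divergence of a matrix is taken row by row.

\subsection{Wolff's solution and its perturbations}

Define $f(X)$ parametrically by
\[
X=\int_0^t\Big(\cos^2t'+\frac{\sin^2t'}{p-1}\Big)dt',\qquad f=\rho\sin t,\qquad \rho=\exp\frac{(2-p)\sin^2t}{2(p-1)} .
\]
Differentiation gives $f'=\rho\cos t$ and $(\rho^{p-2}f')'+(p-1)\rho^{p-2}f=0$. Hence $w_0=e^{-Z}f(X)$ is a smooth $p$-harmonic function with period $\ell=\pi p/(p-1)$ in $X$, and its gradient never vanishes. This is the separable solution of \cite{Wolff}. The flow
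\[
V_0=w_0\,e_2
\]
satisfies $\dv V_0=0$ and $\dv S_p(DV_0)=0$. Moreover $DV_0=e^{-Z}A_0(X)$, where $A_0$ is smooth and nowhere zero. We put
\[
\mu=|DV_0|^{p-2},\qquad B=\mu\Big(I+(p-2)\frac{\nabla w_0\otimes\nabla w_0}{|\nabla w_0|^2}\Big),
\]
and regard $B$ as a positive definite $2\times2$ matrix acting in the $(X,Z)$ plane.

Let $\T=\R/\ell\mathbb Z$, and let $H^k_s$ be the space of fields $F$ with $e^{sZ}F\in H^k(\T\times(0,\infty))$. For $s>0$, the operator $\int_Z^\infty\cdot\,dZ$ is bounded on $H^k_s$. We fix
\begin{equation}\label{gamma}
\gamma=\frac1{p+2},\qquad 0<\delta<\min\{\gamma/2,\ p-1\},
\end{equation}
with $\delta$ chosen in Lemma \ref{linear}, and we define
\[
\mathbb U=\{U\in H^3_{1+\delta}:\dv U=0\},\qquad \mathbb Y=H^2_{p-1+\delta},
\]
\[
\mathbb X=\{(U,\Sigma,\Pi)\in\mathbb U\times\mathbb Y\times\mathbb Y:\ \dv\Sigma=0\}.
\]
Here $\Sigma$ is a $3\times3$ matrix field, not necessarily symmetric, and $\Pi$ is scalar. The elements of $\mathbb U$ are the fields
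\begin{equation}\label{stream}
U=(\Psi_Z,\ w,\ -\Psi_X),\qquad w\in H^3_{1+\delta},\quad\Psi\in H^4_{1+\delta}.
\end{equation}
The pressure is eliminated by the operator
\[
\cP T=\big((\dv T)_2,\ \partial_Z(\dv T)_1-\partial_X(\dv T)_3\big),\qquad \cP:\mathbb Y\to\mathbb W:=H^1_{p-1+\delta}\times H^0_{p-1+\delta}.
\]
Indeed, if $T\in\mathbb Y$ and $\cP T=0$, then $\Pi=-\int_Z^\infty(\dv T)_3\,dZ$ satisfies $\nabla\Pi=\dv T$. Therefore
\begin{equation}\label{split}
T=\Sigma+\Pi I,\qquad \Sigma,\Pi\in\mathbb Y,\quad\dv\Sigma=0 .
\end{equation}

\begin{lemma}\label{linear}
The number $\delta$ in \eqref{gamma} can be chosen so that the following hold.
\begin{itemize}
\item[(a)] The map $E\mapsto S_p(DV_0+E)-S_p(DV_0)$ is $C^\infty$, with bounded derivatives, from a ball about $0$ in $H^2_{1+\delta}$ to $\mathbb Y$.
\item[(b)] Let $\Phi(U)=\cP S_p(DV_0+DU)$. For every sufficiently small $U\in\mathbb U$ there is $U^*\in\mathbb U$ with $\Phi(U^*)=0$ and $\|U^*-U\|_{\mathbb U}\le C\|\Phi(U)\|_{\mathbb W}$.
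\item[(c)] If $V-V_0$ is sufficiently small in $\mathbb U$, then
\[
\mathcal L(U,\Sigma,\Pi)=S_p'(DV)DU-\Sigma-\Pi I
\]
has a bounded right inverse $\mathcal R:\mathbb Y\to\mathbb X$.
\end{itemize}
\end{lemma}

\begin{proof}
By homogeneity,
\begin{equation}\label{homog}
S_p(DV_0+E)-S_p(DV_0)=e^{-(p-1)Z}\big[S_p(A_0+e^ZE)-S_p(A_0)\big].
\end{equation}
The map $S_p$ is smooth near the range of $A_0$. In two variables, $H^2$ is an algebra embedded in $L^\infty$, and its elements are multipliers of $H^2_\delta$. This proves (a).

In the variables \eqref{stream}, a direct computation gives
\[
2\Phi'(0)U=\Big(\dv(B\nabla w),\ (\partial_Z^2-\partial_X^2)\big(\mu(\Psi_{ZZ}-\Psi_{XX})\big)+4\partial_X\partial_Z(\mu\Psi_{XZ})\Big).
\]
Each component is $e^{-(p-2)Z}$ times a scalar elliptic operator whose coefficients are smooth and independent of $Z$. We use the following classical theorem \cite{Kondratev}, \cite[Section 1]{LM}: on the full cylinder $\T\times\R$, such an operator of order $m$ is an isomorphism $H^{k+m}_s\to H^k_s$ for all integers $k\ge0$ and all $s$ outside a discrete subset of $\R$. Choose $\delta$ so that $1+\delta$ avoids the two exceptional sets. Extending the right-hand side, solving and restricting, we obtain a bounded right inverse $R$ of $\Phi'(0):\mathbb U\to\mathbb W$. No boundary condition is imposed on the wall.

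For small $U$, the map $F\mapsto F-\Phi(U+RF)$ is a contraction of the ball of radius $2\|\Phi(U)\|$ in $\mathbb W$. This gives (b). For (c), note that $\Phi'(V-V_0)$ is still onto. Given $F\in\mathbb Y$, choose $U$ with $\cP(S_p'(DV)DU-F)=0$ and apply \eqref{split}. Thus $\mathcal L$ is a surjection between Hilbert spaces.
\end{proof}

\begin{definition}
A \emph{wall layer} is a field $V=V_0+U^*$ with $U^*\in\mathbb U$ and $\Phi(U^*)=0$, where $U^*$ is so small that (c) holds and $DU^*$ is interior to the ball in (a).
\end{definition}

By \eqref{split}, a wall layer satisfies $S_p(DV)=\Sigma_V+\Pi_VI$ with $\dv\Sigma_V=0$, so it is an exact solution of the power-law system. It also satisfies
\begin{equation}\label{decay}
|V|+|\nabla V|\le Ce^{-Z},\quad|\Sigma_V|+|\Pi_V|\le Ce^{-(p-1)Z},\quad V\in H^3_{1-\delta},\quad\Sigma_V\in H^2_{p-1-\delta}.
\end{equation}

\subsection{Leaving the convex hull}

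A wall layer tends to zero at infinity. We now show that its wall values can nevertheless be confined to an open half-space whose boundary contains the origin.

\begin{theorem}\label{hull}
Let $\nu=(\nu_1,0,\nu_3)$ with $\nu_1\neq0$. There is a wall layer $V$ such that
\[
\nu\cdot V(X,0)<0\qquad\text{for every }X\in\T .
\]
\end{theorem}

The idea is to add two short waves to $V_0$, both orthogonal to $\nu$ on the wall. The first points along $e_2$ and makes the viscosity oscillate. The second lies in the $(e_1,e_3)$ plane. Its shear rate correlates with the oscillating viscosity, and this produces a mean velocity along $e_1$.

\begin{proof}
\emph{Step 1: a formal expansion.} Let $h=\ell/(2\pi N)$ with $N$ a large integer. Let $\mathcal E$ be the class of smooth functions of $(X,\theta,\zeta)\in\T\times(\R/2\pi\mathbb Z)\times[0,\infty)$ that are trigonometric polynomials in $\theta$ and decay exponentially in $\zeta$, together with all their derivatives. We evaluate them at $\theta=X/h$, $\zeta=Z/h$. A tilde marks differential operators in $(\theta,\zeta)$, and $\langle\cdot\rangle$ is the mean in $\theta$. Define $U_h$ by \eqref{stream} with
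\[
w=\sum_{j=3}^9h^{j+1}w_j,\qquad\Psi=\sum_{j=3}^9h^{j+2}\Psi_j,\qquad w_j,\Psi_j\in\mathcal E .
\]
Then $\|U_h\|_{\mathbb U}=O(h)$.

Consider $T_h=S_p(DV_0+DU_h)-S_p(DV_0)$ as a function of $(h,X,\theta,\zeta)$. By \eqref{homog} it is smooth down to $h=0$, all its derivatives decay exponentially in $\zeta$, and its Taylor coefficients in $h$ belong to $\mathcal E$. In $\cP$, replace $\partial_X$ by $h^{-1}\partial_\theta+\partial_X$ and $\partial_Z$ by $h^{-1}\partial_\zeta$. The coefficient of $h^{j-1}$ in the first component of $\cP T_h$, and that of $h^{j-2}$ in the second, vanish exactly when
\begin{equation}\label{hierarchy}
\widetilde\dv\big(B(X,0)\widetilde\nabla w_j\big)=\varphi_j,\qquad\mu(X,0)\widetilde\Delta^2\Psi_j=\psi_j .
\end{equation}
Here $\varphi_j,\psi_j\in\mathcal E$ are determined by the terms of index less than $j$, and $\varphi_3=\psi_3=0$. Since $DU_h$ starts at order $h^3$, this dependence is linear for $j=4,5$, with coefficients independent of $\theta$. The first nonlinear term is quadratic in $(w_3,\Psi_3)$ and occurs for $j=6$.

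Let $\lambda=\lambda(X)$ be the root with $\im\lambda>0$ of the quadratic equation $(1,\lambda)B(X,0)(1,\lambda)^T=0$. It is smooth in $X$. For $j=3$ we take the solutions
\[
w_3=\re\big(a(X)e^{i(\theta+\lambda\zeta)}\big),\qquad
\Psi_3=\re\big(e^{i\theta}(\nu_1+(\nu_1+i\nu_3)\zeta)e^{-\zeta}\big),
\]
where the smooth complex function $a$ is chosen in Step 2. Note that
\begin{equation}\label{polar}
\nu_1\partial_\zeta\Psi_3-\nu_3\partial_\theta\Psi_3=0\qquad\text{at }\zeta=0 .
\end{equation}

For $4\le j\le9$ we solve \eqref{hierarchy} separately for each Fourier mode in $\theta$. These are ordinary differential equations in $\zeta$ with constant coefficients, depending smoothly on $X$. For a nonzero mode, half of the characteristic roots have negative real part and half have positive real part. We take the decaying solution with $w_j=0$, respectively $\Psi_j=\partial_\zeta\Psi_j=0$, at $\zeta=0$. For the zero mode we integrate from $\zeta=\infty$. This gives $w_j,\Psi_j\in\mathcal E$. By Taylor's formula, the two components of $\cP T_h$ are then $O(h^9e^{-c\zeta})$ and $O(h^8e^{-c\zeta})$, as are their derivatives in $(X,\theta,\zeta)$. Hence
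\begin{equation}\label{h8}
\|\Phi(U_h)\|_{\mathbb W}=O(h^8).
\end{equation}

\emph{Step 2: the wall values.} We have $\nu\cdot(V_0+U_h)=\nu_1\Psi_Z-\nu_3\Psi_X$. The function $\Psi_3$ has no explicit dependence on $X$, so by \eqref{polar} it contributes nothing on the wall. The functions $\Psi_4$ and $\Psi_5$ contain only the modes $e^{\pm i\theta}$, so they contribute nothing either. The same holds for the nonzero modes of $\Psi_6$. Therefore
\begin{equation}\label{wall}
\nu\cdot(V_0+U_h)(X,0)=h^7\nu_1\,\partial_\zeta\langle\Psi_6\rangle(X,0)+O(h^8).
\end{equation}

To compute $\langle\Psi_6\rangle$, take the mean of the second equation in \eqref{hierarchy} for $j=6$. All terms that are linear in the lower order functions have mean zero. Of the quadratic part of $T_h$, only the $(1,3)$ entry survives, because the other entries are differentiated in $\theta$. Since $(A_0)_{13}=0$, this entry is $\frac12\mu(X,0)\,m\,(\partial_\zeta^2-\partial_\theta^2)\Psi_3$, where $h^3m$ is the leading relative change of the viscosity:
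\[
m=(p-2)\frac{\nabla w_0(X,0)\cdot\widetilde\nabla w_3}{|\nabla w_0(X,0)|^2}=\re\big(\hat a\,e^{i(\theta+\lambda\zeta)}\big),\qquad
\hat a=i(p-2)\frac{f'-\lambda f}{f^2+f'^2}\,a .
\]
After two integrations from infinity we obtain
\[
\partial_\zeta^2\langle\Psi_6\rangle=-\big\langle m\,(\partial_\zeta^2-\partial_\theta^2)\Psi_3\big\rangle .
\]
Now $(\partial_\zeta^2-\partial_\theta^2)\Psi_3=2\re\big(e^{i\theta}(-i\nu_3+(\nu_1+i\nu_3)\zeta)e^{-\zeta}\big)$. With $q=1+i\bar\lambda$, so that $\re q>1$, one more integration gives
\begin{equation}\label{drift}
\partial_\zeta\langle\Psi_6\rangle(X,0)
=\re\Big(\bar{\hat a}\int_0^\infty\big(-i\nu_3+(\nu_1+i\nu_3)\zeta\big)e^{-q\zeta}\,d\zeta\Big)
=\re\Big(\bar{\hat a}\,\frac{\nu_1+\nu_3\bar\lambda}{q^2}\Big).
\end{equation}
Because $\lambda$ is not real, neither $\nu_1+\nu_3\bar\lambda$ nor $f'-\lambda f$ vanishes anywhere. Since $p\neq2$, we can choose a smooth $a$ for which
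\[
\bar{\hat a}=-\frac{\nu_1q^2}{\nu_1+\nu_3\bar\lambda}.
\]
Then \eqref{drift} equals $-\nu_1$ for every $X$.

\emph{Step 3: the exact solution.} By Lemma \ref{linear}(b) and \eqref{h8}, there is $U^*$ with $\Phi(U^*)=0$ and $\|U^*-U_h\|_{\mathbb U}=O(h^8)$. For small $h$, the field $V=V_0+U^*$ is a wall layer. Since $\mathbb U\subset L^\infty$, formula \eqref{wall} gives $\nu\cdot V(X,0)=-\nu_1^2h^7+O(h^8)$, uniformly in $X$.
\end{proof}

\section{Uniformly small controls}\label{S4}

Let $\Gamma_0$ be an open face of $\Omega$. We use Cartesian coordinates $x=(x',x_3)$ in which $\Gamma_0\subset\{x_3=0\}$ and $e_3$ points into $\Omega$. The tangential direction $e_1$ is arbitrary.

\subsection{Localization of a wall layer}

We first show that a wall layer with a variable amplitude can be added to any smooth control, with almost no effect on the state.

\begin{proposition}\label{insert}
Let $G\in\cG$, let $V$ be a wall layer, let $0\le\chi\in C_c(\Gamma_0)$, and let $\kappa>0$. There are $\varepsilon>0$ and $G'\in\cG$ such that
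\[
\|G'-G-\chi\,V(x_1/\varepsilon,0)\|_{L^\infty(\Gamma)}+\|y_{G'}-y_G\|_{\bH}\le\kappa .
\]
\end{proposition}

\begin{proof}
We may assume that $\chi$ is smooth. By Lemmas \ref{closed} and \ref{dense}, it suffices to construct fields $W_\varepsilon$ that satisfy the hypotheses of Lemma \ref{stable} and
\begin{equation}\label{traceW}
\|W_\varepsilon-\chi\,V(x_1/\varepsilon,0)\|_{L^\infty(\Gamma)}\to0 .
\end{equation}
The stress in the layer is of size $\varepsilon^{1-p}$, so the equation must be solved there to high relative accuracy.

\emph{Step 1: amplitude and height.} Let $\Lambda=|\log\varepsilon|$. Choose a compact set $K\subset\Gamma_0$ and a smooth $\beta:\R^2\to[0,1]$ that equals $0$ on the support of $\chi$, and equals $1$ near $\partial K$ and outside $K$. Put
\[
a(x')=(\chi+1/\Lambda)\,\varepsilon^{\beta},\qquad L(x')=\log\big(a\,\varepsilon^{\gamma-1}\big),\qquad\text{so that}\quad\frac a\varepsilon=\varepsilon^{-\gamma}e^{L}.
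\]
Then $0<a-\chi\le1/\Lambda$. For small $\varepsilon$, we have $L\le\Lambda$ everywhere, $L>2$ on the support of $\chi$, and $L<0$ where $\beta=1$.

For a smooth function of $x'\in K$ with values in a Banach space, we write $\cO(t)$ if the function and each of its $x'$-derivatives are bounded by $C\Lambda^Ct$. Here $C$ may depend on the order of the derivative, but not on $\varepsilon$. For instance, $\nabla\log a=\nabla L=\cO(1)$.

\emph{Step 2: two-scale fields.} If $U(X,Z)$ is solenoidal and decays exponentially, then $\mathcal AU=e_3\times\int_Z^\infty U\,dZ$ satisfies $\curl\mathcal AU=U$. If $U$ also depends on $x'$, we substitute $X=x_1/\varepsilon$, $Z=x_3/\varepsilon$ and define the solenoidal field
\[
[U]=\varepsilon\curl_x(\mathcal AU)=U+\varepsilon e_3\int_Z^\infty(\partial_{x_1}U_1+\partial_{x_2}U_2)\,dZ .
\]
The subscript $x$ indicates differentiation after the substitution. The derivatives under the integral are taken at fixed $(X,Z)$. For matrices we apply $[\,\cdot\,]$ row by row.

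We look for a small function $\mathsf U(x')=(U,\Sigma,\Pi)$ with values in $\mathbb X$, and write
\[
\hat U=V+U,\qquad\hat\Sigma=\Sigma_V+\Sigma,\qquad\hat\Pi=\Pi_V+\Pi .
\]
With $D$ acting in $(X,Z)$, the product rule gives
\[
D_x[a\hat U]=\frac a\varepsilon\big(D\hat U+\varepsilon T_1\hat U\big),\qquad
[a^{p-1}\hat\Sigma]=a^{p-1}\big(\hat\Sigma+\varepsilon T_2\hat\Sigma\big).
\]
The linear operators $T_1$ and $T_2$ are finite sums of $x'$-derivatives of order at most two, multiplied by coefficients that are $\cO(1)$, and composed with fixed operators in $(X,Z)$. For every $s>0$, the latter are bounded $H^3_s\to H^2_s$ in the case of $T_1$, and $H^2_s\to H^2_s$ in the case of $T_2$.

Fix a smooth $\eta$ with $\eta=1$ on $(-\infty,0]$ and $\eta=0$ on $[1,\infty)$. Put $\vartheta=\eta(Z-L)$ and
\[
\mathcal N(\mathsf U)=S_p\Big(D\hat U+\varepsilon\vartheta T_1\hat U+\frac\varepsilon a\,\vartheta\,(D_xG)(x',\varepsilon Z)\Big)-\hat\Sigma-\varepsilon\vartheta T_2\hat\Sigma-\hat\Pi I .
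\]
By the homogeneity of $S_p$, in the region $Z<L$ we have
\begin{equation}\label{twoscale}
S_p\big(D_x(G+[a\hat U])\big)-\varepsilon^{1-p}[a^{p-1}\hat\Sigma]-(a/\varepsilon)^{p-1}\hat\Pi I=(a/\varepsilon)^{p-1}\mathcal N(\mathsf U).
\end{equation}

\emph{Step 3: finite iteration.} Since $\vartheta$ vanishes for $Z>\Lambda+1$, multiplication by $\vartheta$ is $\cO(\varepsilon^{-2\delta})$ as an operator $H^2_{s-\delta}\to H^2_{s+\delta}$. By \eqref{decay},
\[
\varepsilon\vartheta T_1V=\cO(\varepsilon^{1-2\delta})\ \text{ in }H^2_{1+\delta},\qquad
\varepsilon\vartheta T_2\Sigma_V=\cO(\varepsilon^{1-2\delta})\ \text{ in }\mathbb Y .
\]
Also $\varepsilon/a=\varepsilon^\gamma e^{-L}$, and $\vartheta$ vanishes for $Z>L+1$, so
\[
(\varepsilon/a)\,\vartheta\,D_xG=\cO(\varepsilon^{\gamma-\delta})\ \text{ in }H^2_{1+\delta}.
\]
By \eqref{gamma}, all three terms are $\cO(t)$ with $t=\varepsilon^{\gamma/2}$. Lemma \ref{linear}(a) now gives $\mathcal N(0)=\cO(t)$ in $\mathbb Y$. Together with Taylor's formula and the chain rule, it also gives
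\[
\mathcal N(\mathsf U+\mathsf H)=\mathcal N(\mathsf U)+\mathcal L\mathsf H+\cO(t^{k+1})\qquad\text{if }\mathsf U=\cO(t),\ \mathsf H=\cO(t^k),\ k\ge1 .
\]
Define $\mathsf U_0=0$ and $\mathsf U_{k+1}=\mathsf U_k-\mathcal R\,\mathcal N(\mathsf U_k)$. By induction, $\mathsf U_k=\cO(t)$ and $\mathcal N(\mathsf U_k)=\cO(t^{k+1})$. Each step uses two more derivatives in $x'$ and none in $(X,Z)$, which is harmless because $\cO$ controls all $x'$-derivatives. After a number of steps that depends only on $p$, we have
\begin{equation}\label{iterated}
\mathsf U=\cO(t)\ \text{ in }\mathbb X,\qquad\mathcal N(\mathsf U)=\cO(\varepsilon^p)\ \text{ in }\mathbb Y .
\end{equation}

\emph{Step 4: truncation.} With $\hat\eta=\eta(Z-L+2)$, define
\[
W_\varepsilon=\varepsilon\curl_x(\hat\eta\,a\,\mathcal A\hat U),\qquad
\sigma_\varepsilon=\varepsilon^{2-p}\curl_x(\hat\eta\,a^{p-1}\mathcal A\hat\Sigma),\qquad
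\pi_\varepsilon=\hat\eta\,(a/\varepsilon)^{p-1}\hat\Pi .
\]
These fields vanish for $Z\ge L-1$. They are therefore supported in $N_\varepsilon=K\times[0,\varepsilon\Lambda]$, away from its top and sides, and we extend them by zero to $\overline\Omega$. Both $W_\varepsilon$ and $\sigma_\varepsilon$ are divergence free.

In two variables, $H^3\subset C^1$ and $H^2\subset C^0$. Every $x'$-derivative in the formulas above is accompanied by a factor $\varepsilon$. Hence \eqref{decay} and \eqref{iterated} show that $W_\varepsilon\in C^1(\overline\Omega)$ and
\begin{equation}\label{pointwise}
|W_\varepsilon|+\varepsilon|\nabla_xW_\varepsilon|\le Cae^{-Z},\qquad|\sigma_\varepsilon|+|\pi_\varepsilon|\le C(ae^{-Z}/\varepsilon)^{p-1}.
\end{equation}
In particular, $\|W_\varepsilon\|_{L^\infty}+\|\nabla_xW_\varepsilon\|_{L^1}\le C$. On the support of $\chi$, the trace of $W_\varepsilon$ is $aV(x_1/\varepsilon,0)+O(\Lambda^Ct)$. Elsewhere it is $O(1/\Lambda)$. This proves \eqref{traceW}.

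It remains to check \eqref{residual}. Let $F_\varepsilon=S_p(D_x(G+W_\varepsilon))-\sigma_\varepsilon-\pi_\varepsilon I$. Where $Z<L-2$, it is bounded by \eqref{twoscale} and \eqref{iterated}. In the rest of $N_\varepsilon$ we have $ae^{-Z}/\varepsilon\le C\varepsilon^{-\gamma}$, so $|F_\varepsilon|\le C\varepsilon^{-\gamma(p-1)}$ by \eqref{pointwise}. Outside $N_\varepsilon$, it equals $S_p(D_xG)$. Thus
\[
\|F_\varepsilon\|_{L^{r'}}^{r'}\le C+C\Lambda\,\varepsilon^{1-\gamma\max\{p,2\}}\le C .
\]
For $v\in\bV_0$, the integral in \eqref{residual} equals $\int_\Omega F_\varepsilon:\nabla v$, and the proof is complete.
\end{proof}

\subsection{Proof of the main result}

We reach $g+b$ in many small steps. At each step, wall layers push the current error towards the origin. This is impossible where the error is nearly normal to the wall, but there a small tangential step hardly changes its length.

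\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{closed} and \ref{dense}, we may assume that $g=G\in\cG$. The field $b$ is a uniform limit of sums of tangential fields with compact support in single faces, and these can be treated one after another. So let $b\in C_c(\Gamma_0)$, and let $b_*\ge1$ be a bound for $|b|$. Choose $\psi\in C_c(\Gamma_0)$ with $0\le\psi\le1$ and $\psi=1$ on the support of $b$. Fix $0<\varrho\le1/(4b_*)$ and put
\[
\mathcal K=\{\xi\in\R^3:\ |\xi|\le1,\ |\xi_\tau|\ge\varrho\}.
\]

For each $\xi\in\mathcal K$, apply Theorem \ref{hull} with $\nu=\xi$, in coordinates with $e_1=\xi_\tau/|\xi_\tau|$. By compactness, there are finitely many wall layers, each with its own direction $e_1$, open sets $O_i$ covering $\mathcal K$, and constants $c_0,C_0>0$ with the following property. If $P_i\subset\R^3$ is the set of wall values of the $i$th layer, then
\begin{equation}\label{push}
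\xi\cdot v\le-c_0,\qquad|v|\le C_0\qquad\text{for all }\xi\in O_i,\ v\in P_i .
\end{equation}
Take $0\le\chi_i\in C_c(O_i)$ whose sum is at most $1$ and equals $1$ on $\mathcal K$. Let $t=c_0/(2C_0^2)$, and choose an integer $N$ with
\[
2b_*/N\le\min\{c_0t,\varrho\}.
\]

We construct $G_0=G,G_1,\dots,G_N\in\cG$ such that the errors $z_k=G_k-G-(k/N)b$ satisfy
\begin{equation}\label{induction}
\|z_k\|_{L^\infty(\Gamma)}^2\le4\varrho b_*\frac kN,\qquad\|y_{G_k}-y_G\|_{\bH}\le\varrho\frac kN .
\end{equation}
Suppose that $G_k$ is given. Then $|z_k|\le1$. Apply Proposition \ref{insert} to the layers one after another, with the amplitudes $t\psi\,\chi_i(z_k)$, and call the result $G_{k+1}$. Its state is as close to $y_{G_k}$ as we wish. Up to an arbitrarily small uniform error,
\[
z_{k+1}=z_k+v-\frac bN,\qquad v(x)=t\psi(x)\sum_i\chi_i(z_k(x))\,v_i(x),\quad v_i(x)\in P_i .
\]
Put $s=\psi\sum_i\chi_i(z_k)\in[0,1]$. By \eqref{push}, $z_k\cdot v\le-c_0ts$ and $2|v|^2\le2C_0^2t^2s^2\le c_0ts$. Since $b$ is tangential,
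\[
\Big|z_k+v-\frac bN\Big|^2\le|z_k|^2+\Big(-c_0ts+\frac2N|(z_k)_\tau|\,|b|\Big)+\frac{2b_*^2}{N^2}.
\]
At points where $b\neq0$ and $|(z_k)_\tau|\ge\varrho$, we have $s=1$, and the bracket is nonpositive. At all other points it is at most $2\varrho b_*/N$. The last term is at most $\varrho b_*/N$. So the right-hand side is at most $|z_k|^2+3\varrho b_*/N$ on all of $\Gamma$, and \eqref{induction} holds for $k+1$ if the tolerances in Proposition \ref{insert} are small enough.

For $k=N$ we obtain
\[
\|G_N-G-b\|_{L^\infty(\Gamma)}\le2\sqrt{\varrho b_*},\qquad\|y_{G_N}-y_G\|_{\bH}\le\varrho .
\]
Since $\varrho$ can be arbitrarily small, the theorem follows.
\end{proof}

\subsection{Flows with inertia}

For $p>2$ the convective term can be included, with no smallness assumption. Let $\mathcal S(u)\subset W^{1,p}(\Omega)$ be the set of weak solutions of \eqref{state} with $\dv(y\otimes y)$ added to the left-hand side of the momentum equation.

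\begin{theorem}
Let $p>2$. For every $u\in\bU$, the set $\mathcal S(u)$ is nonempty and compact in $L^2(\Omega)$. For $g$ and $b$ as in Theorem \ref{main}, there are $u_k\in\cG$ with $u_k\to g+b$ uniformly on $\Gamma$ and
\[
\sup_{y\in\mathcal S(u_k)}\dist_{L^2(\Omega)}\big(y,\mathcal S(g)\big)\to0 .
\]
\end{theorem}

\begin{proof}
Let $y=w+e$, with $e\in\bV_0$ and with $w$ in a bounded subset of $L^4(\Omega)$. Since $\int(e\otimes e):\nabla e=0$,
\[
\Big|\int_\Omega(y\otimes y):\nabla e\Big|\le C\big(1+\|De\|_{L^p}^2\big).
\]
As $p>2$, this term is of lower order than $\|De\|_{L^p}^p$. Hence solutions exist by the theory of coercive pseudomonotone operators \cite{Lions}, and they are bounded in $W^{1,p}(\Omega)$ when $u$ is bounded in $\bU$. For the same reason, the bounds in Lemma \ref{stable} remain valid, with $\|De\|_{L^p}^2$ in place of $\|De\|_{L^r}$ in \eqref{Qbound}. In Lemma \ref{closed}, the additional stress $y_k\otimes y_k$ converges strongly in $L^2(O)\subset L^{p'}(O)$, so the limit belongs to $\mathcal S(u)$. This also gives compactness.

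Thus each statement ``$y_{u'}$ is close to $y_u$'' proved above holds in the form ``every element of $\mathcal S(u')$ is close to $\mathcal S(u)$''. This relation obeys the triangle inequality, which is all that the proof of Theorem \ref{main} uses.
\end{proof}

\section{Dirichlet boundary control in $L^2(\Gamma)$ and in the energy space}\label{S5}

We return to the state equation \eqref{state}. Let $y_d\in\bH$, $\alpha>0$ and $0<M\le\infty$. The analogue of the $L^2$ regularized problem of \cite{GMSZ}, with an optional pointwise bound, is
\begin{equation}\label{P}
\min_{u\in\bU_M}J(u)=\frac12\|y_u-y_d\|_{\bH}^2+\frac\alpha2\|u\|_{L^2(\Gamma)}^2,\qquad
\bU_M=\{u\in\bU\cap L^2(\Gamma):|u|\le M\}.
\end{equation}
We compare $J$ with the functional that charges only for suction and blowing,
\[
J_n(u)=\frac12\|y_u-y_d\|_{\bH}^2+\frac\alpha2\|u\cdot n\|_{L^2(\Gamma)}^2 .
\]

\begin{theorem}\label{control}
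For all $y_d$, $\alpha$ and $M$, the following hold.
\begin{itemize}
\item[(a)] $\inf_{\bU_M}J=\inf_{\bU_M}J_n$. The tangential parts of every minimizing sequence for \eqref{P} tend to zero in $L^2(\Gamma)$. In particular, an optimal control, if there is one, is purely normal.
\item[(b)] If $g\in\bU\cap C(\Gamma)$ vanishes on the edges and $\|g\cdot n\|_{L^\infty(\Gamma)}<M$, then $\inf_{\bU_M}J\le J_n(g)$, however large $g_\tau$ is.
\item[(c)] If $y_d=y_g$, where $0\neq g\in\bU\cap C(\Gamma)$ is tangential and vanishes on the edges, then the infimum in \eqref{P} is zero and is not attained.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Clearly $J\ge J_n$. By Lemmas \ref{closed} and \ref{dense}, and after multiplication by factors that tend to $1$, it suffices to show that $\inf_{\bU_M}J\le J_n(G)$ for $G\in\cG$ with $\|G\|_{L^\infty(\Gamma)}<M$. Let $\psi:\Gamma\to[0,1]$ be continuous and vanish near the edges. Apply Theorem \ref{main} with $b=-\psi G_\tau$. Since $|G+b|\le|G|$, the controls $u_k$ are admissible for large $k$, and
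\[
J(u_k)\to\frac12\|y_G-y_d\|_{\bH}^2+\frac\alpha2\|G-\psi G_\tau\|_{L^2(\Gamma)}^2 .
\]
Letting $\psi\to1$ proves that the infima agree. For $u\in\bU_M$ it follows that
\[
\frac\alpha2\|u_\tau\|_{L^2(\Gamma)}^2=J(u)-J_n(u)\le J(u)-\inf_{\bU_M}J .
\]

(b) Apply Theorem \ref{main} with $b=-g_\tau$.

(c) The infimum is zero by (b). A minimizer would satisfy both $u=0$ and $y_u=y_g$, which is impossible since $y_g$ has trace $g\neq0$.
\end{proof}

Discretization does not remove the difficulty. Consider discrete control sets $\bU_h\subset L^\infty(\Gamma)$ and discrete solution maps $E_h:\bU_h\to\bH$. Call them \emph{consistent} if, for every $G\in\cG$, there are $u_h\in\bU_h$ with $u_h\to G$ uniformly on $\Gamma$ and $E_hu_h\to y_G$ in $\bH$.

\begin{corollary}
Let $y_d=y_g$ be as in Theorem \ref{control}(c). For a consistent discretization, suppose that $\bar u_h$ minimizes
\[
J_h(u_h)=\frac12\|E_hu_h-y_d\|_{\bH}^2+\frac\alpha2\|u_h\|_{L^2(\Gamma)}^2
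\]
over all $u_h\in\bU_h$ with $|u_h|\le M$. Then $\bar u_h\to0$ in $L^2(\Gamma)$, while $E_h\bar u_h\to y_g\neq0$ in $\bH$. Thus the limit of the computed states is not the state of the limit of the computed controls.
\end{corollary}

\begin{proof}
Consistency gives $\limsup J_h(\bar u_h)\le J(G)$ for every $G\in\cG$ with $\|G\|_{L^\infty(\Gamma)}<M$. By Theorem \ref{main}, the right-hand side can be made arbitrarily small.
\end{proof}

Regularization in the energy space, as proposed in \cite{GMSZ} for Stokes flow, does not have this defect.

\begin{proposition}
For all $y_d$, $\alpha$ and $M$, the functional
\[
\frac12\|y_u-y_d\|_{\bH}^2+\frac\alpha p\|Dy_u\|_{L^p(\Omega)}^p
\]
attains its minimum on $\{u\in\bU:|u|\le M\}$.
\end{proposition}

\begin{proof}
By Korn's inequality, the states of a minimizing sequence are bounded in $W^{1,p}(\Omega)$. A subsequence converges weakly in that space and strongly in $\bH$, and its traces converge in $L^p(\Gamma)$. By Lemma \ref{closed}, the limit is the state of an admissible control. Weak lower semicontinuity completes the proof.
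\end{proof}

\end{document}
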